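\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LAM}{\mathcal{L}^{\{p_t\}}_{AM}}
\newcommand{\LOT}{\mathcal{L}_{OT}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\err}{\operatorname{err}}
\def\la{\langle}
\def\ra{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bf\large\MakeUppercase{On Optimal Transport and Action Matching with General Costs: Equivalence, Converse and Classification}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.} Action Matching (AM) learns a vector field that generates a prescribed sequence of distributions. Kornilov and Korotin recently showed that, on the optimal vector fields of the quadratic Euclidean cost, the AM loss coincides up to a constant with the dual Optimal Transport (OT) loss, whatever the sequence. In this note, we extend their theorem and determine its limits. We prove the equivalence for strictly convex Lagrangian costs on complete manifolds and for arbitrary, possibly singular, distributions. We then prove a converse with a sharp dimension-free stability constant: a $C^1$ potential whose AM loss obeys the OT lower bound for all sequences has to be optimal. For a general cost, optimal fields may have shocks. We show that AM can recover the OT cost without shocks if and only if the cost has Loeper's property. For strictly convex superlinear $C^1$ costs $L(y-x)$ on $\R^D$, some class of shock-free potentials leads AM to the OT solution for all sequences if and only if $D=1$ or $L$ is quadratic.

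\section{Background and related works}

We first fix the class of costs, then describe the methods involved and the closest known results.

\paragraph{Lagrangian costs \cite{BB,FF}.} Let $M$ be a connected complete Riemannian manifold without boundary, with distance $d$. Let $L\in C^1(TM)$ be strictly convex in the velocity and satisfy, for every $K\ge0$,
$$\inf_{(x,v)}\big[L(x,v)-K\|v\|\big]>-\infty,\qquad \sup_{x,\ \|v\|\le K}L(x,v)<\infty .$$
Examples are $\|v\|^r/r$ with $1<r<\infty$ on any $M$, all strictly convex superlinear $C^1$ functions $L(v)$ on $\R^D$, and all autonomous Tonelli Lagrangians on closed manifolds. A velocity $v$ has \textit{momentum} $q=\partial_vL(x,v)$ and \textit{energy} $H(x,q)=\la q,v\ra-L(x,v)$. The Bregman divergence
$$B_x(w,v):=L(x,w)-L(x,v)-\la q,w-v\ra=L(x,w)-\la q,w\ra+H(x,q)$$
is positive unless $w=v$. The \textit{action} of an absolutely continuous curve is $A(\gamma)=\int L(\gamma_t,\dot\gamma_t)\,dt$. We write $c_t(z,x)$ for the least action of a curve from $z$ to $x$ of duration $t$, and put $c:=c_1$. We use three standard facts of the calculus of variations, see \cite[Appendix B]{FF}.

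\begin{itemize}
\item[(F1)] The map $(x,v)\mapsto(x,q)$ is a homeomorphism $TM\to T^*M$. By convexity and the growth conditions, an upper bound on one of $\|v\|$, $\|q\|$, $H$ bounds the other two, uniformly in $x$. Action minimizers exist, are $C^1$, satisfy the integrated Euler--Lagrange equation and have constant energy.

\item[(F2)] Minimizers with bounded action and with durations in a compact subset of $(0,\infty)$ have bounded speed, because the speed is bounded at some moment and energy is conserved. A sequence of minimizers on $[0,1]$ that have bounded speed and meet a fixed compact set has a subsequence converging in $C^1$ to a minimizer, because the momenta are equicontinuous.

\item[(F3)] If a minimizer for $c_t(z,x)$ has energy $E$, initial momentum $q$ and final momentum $q'$, then in local charts
$$c_{t+\tau}(z+k,x+h)\le c_t(z,x)-E\tau-\la q,k\ra+\la q',h\ra+o(|\tau|+\|k\|+\|h\|),$$
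locally uniformly in $(t,z,x)$. This is the first variation formula, obtained by moving the endpoints and rescaling time. In particular, $c_t(z,x)$ is locally Lipschitz on $(0,\infty)\times M^2$.
\end{itemize}

\paragraph{Optimal Transport (OT) \cite{Villani}.} Let $W(p_0,p_1)$ be the minimum of $\int c\,d\pi$ over transport plans $\pi$ between $p_0$ and $p_1$. When finite, it is also the minimum of $\E A(X)$ over random curves with $X_0\sim p_0$ and $X_1\sim p_1$. We call a minimizing $X^*$ an \textit{optimal process}.

A function $f\not\equiv+\infty$ is \textit{$c$-convex} if $f=\sup_y[g(y)-c(\cdot,y)]$ for some $g:M\to\R\cup\{-\infty\}$ with $g\not\equiv-\infty$. Its transform is $f^c:=\inf_z[f(z)+c(z,\cdot)]$. Then $f$ is lower semicontinuous, $f^c\ge g$ is upper semicontinuous, and $f=\sup_y[f^c(y)-c(\cdot,y)]$. The dual OT loss is
$$\LOT(f):=\int f\,dp_0-\int f^c\,dp_1 .$$
We use it whenever $f^-\in L^1(p_0)$ and $(f^c)^+\in L^1(p_1)$. Kantorovich duality \cite[Theorem 5.10]{Villani} states that $\inf_f\LOT(f)=-W(p_0,p_1)$. For compactly supported distributions, a bounded $c$-convex $f$ attains the infimum: take a continuous optimal $g$ on the support of $p_1$ and extend it by a large negative constant.

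\paragraph{Flow Matching (FM) \cite{LGL,Liu}.} Given a random curve $X$ from $p_0$ to $p_1$, FM regresses a vector field $u$ on its velocity:
$$\mathcal L^X_{FM}(u):=\E\int_0^1B_{X_t}\big(\dot X_t,u_t(X_t)\big)\,dt .$$
For $L=\|v\|^2/2$ and linear interpolation, this is half the usual loss. The Bregman version for convex costs appears in \cite{Liu}.

\paragraph{Action Matching (AM) \cite{AM,WLF}.} Given a sequence $\{p_t\}_{t\in[0,1]}$, AM minimizes over scalar potentials $s$ the loss
\begin{equation}\label{eq:AM}
\LAM(s):=\int s_0\,dp_0-\int s_1\,dp_1+\int_0^1\!\!\int\big[\partial_ts_t+H(x,\nabla s_t)\big]\,dp_t\,dt ,
\end{equation}
where $\nabla$ is the differential in $x$. The learned field $u^s_t(x)$ is the velocity with momentum $\nabla s_t(x)$. The method rests on the identity $\LAM(s)=\mathcal L^X_{FM}(u^s)-\E A(X)$, valid for sufficiently regular $s$ when $X_t\sim p_t$.

\paragraph{Optimal vector fields \cite{OFM,KK,Morpho}.} For $L=\|v\|^2/2$ on $\R^D$, a convex function $\Psi$ defines a field that carries each $z$ to $\nabla\Psi(z)$ along a segment. On these fields, the FM loss reduces to the dual OT loss \cite{OFM}. Kornilov and Korotin \cite{KK} proved the same for the AM loss, for absolutely continuous $p_0,p_1$ with finite second moments. This is the theorem we improve.

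For powers of the distance on $\R^D$ or on a compact manifold, Fall, Diop and Daoudi \cite{Morpho} use the fields of the Hopf--Lax formula, defined where the minimizing geodesic is unique. They note that the conditional FM loss cannot learn such a field in general, and they train with the dual loss instead. Our Theorem~\ref{th:equiv} shows that the AM loss and the Bregman FM loss both do learn it.

\paragraph{Absence of shocks \cite{BCJS,LS,Loeper,OAI}.} It is classical that a solution of a convex Hamilton--Jacobi equation is differentiable where its forward and backward representations agree \cite{BCJS,BB}. For uniformly convex $H\in C^2(\R^D)$, Lions and Souganidis \cite{LS} showed that sharp one-sided Hessian bounds propagate from nonsmooth data if $D=1$ or $H$ is quadratic, and not in general otherwise. The same two cases appear in our Theorem~\ref{th:euclid}. Loeper \cite{Loeper} introduced the property used below as a geometric form of the weak Ma--Trudinger--Wang (MTW) condition. For the squared distance on a closed manifold, the preprint \cite{OAI} derives from weak MTW both this property and the $C^{1,1}$ regularity of Hopf--Lax evolutions of $c$-convex functions at intermediate times.

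These works concern solutions of the Hamilton--Jacobi equation. Our Theorems~\ref{th:conv}--\ref{th:euclid} concern arbitrary classes of potentials, which are not assumed to solve any equation, and they need no second derivatives of the cost.

\section{Equivalence of Optimal Transport and Action Matching for general costs}

In this section, we define optimal vector fields for every $L$ and show that they turn AM into the dual OT problem. For a $c$-convex $f$, we put $s^f_0:=f$, $s^f_1:=f^c$ and
\begin{equation}\label{eq:HL}
s^f_t(x):=\inf_{z\in M}\big[f(z)+c_t(z,x)\big],\qquad 0<t<1 .
\end{equation}
Since $c(z,y)\le c_t(z,x)+c_{1-t}(x,y)$, for all $x,y,z$ we have
\begin{equation}\label{eq:sand}
f^c(y)-c_{1-t}(x,y)\le s^f_t(x)\le f(z)+c_t(z,x).
\end{equation}
Thus $s^f$ is locally bounded on $(0,1)\times M$. The next lemma handles noncompact $M$.

\begin{lemma}\label{lem}
As $\xi$ leaves every compact set, both $c_t(\xi,x)-c(\xi,y)$ and $c_{1-t}(x,\xi)-c(y,\xi)$ tend to $+\infty$, locally uniformly in $(t,x,y)\in(0,1)\times M^2$.
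\end{lemma}
\begin{proof}
Let $e(\ell)$ be the infimum of the energy over velocities of norm at least $\ell$. By (F1), $e(\ell)\to\infty$ as $\ell\to\infty$. A minimizer from $\xi$ to $x$ of duration $r\le1$ has speed at least $d(\xi,x)$ at some moment. Hence (F3) gives $\partial_rc_r(\xi,x)\le-e(d(\xi,x))$ for almost all $r\in(0,1)$. With $r=(1+t)/2$, we get
$$c(\xi,y)\le c_r(\xi,x)+c_{1-r}(x,y)\le c_t(\xi,x)-(r-t)\,e(d(\xi,x))+c_{1-r}(x,y).$$
The second claim is symmetric.
\end{proof}

We have $f(\xi)\ge f^c(y)-c(\xi,y)$, and $f^c(y)$ is finite for some $y$. By the lemma, the infimum in \eqref{eq:HL} is therefore attained, and the minimizing points stay in a compact set, locally uniformly in $(t,x)$. In particular, $s^f$ is locally Lipschitz on $(0,1)\times M$.

For each $(t,x)$, choose \textit{any} minimizing point $z$ and \textit{any} minimizer $\sigma$ for $c_t(z,x)$. Let $E$ be the energy of $\sigma$ and $q$ its final momentum. We define the \textit{optimal vector field} and the derivatives of its potential by
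\begin{equation}\label{eq:env}
u^f_t(x):=\dot\sigma_t,\qquad \nabla s^f_t(x):=q,\qquad \partial_ts^f_t(x):=-E .
\end{equation}
By (F3), the pair $(-E,q)$ is a supergradient of $s^f$ at $(t,x)$. So \eqref{eq:env} gives the true derivatives wherever $s^f$ is differentiable, which is almost everywhere. The remaining points are the \textit{shocks}. They matter only if the $p_t$ are singular. Part (b) below shows that \eqref{eq:env} is the right convention there, since it preserves the identity on which AM rests.

\begin{theorem}\label{th:equiv}
Let $p_0,p_1$ be any probability distributions on $M$, and let $f$ be a $c$-convex function for which $\LOT(f)$ is defined. The following holds for all choices made in \eqref{eq:env}.
\begin{itemize}
\item[(a)] For every sequence $\{p_t\}$ from $p_0$ to $p_1$, we have $\LAM(s^f)=\LOT(f)$.
\item[(b)] For every random curve $X$ from $p_0$ to $p_1$ with $\E A(X)<\infty$, we have
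$$\mathcal L^X_{FM}(u^f)=\LOT(f)+\E A(X).$$
\item[(c)] If $W(p_0,p_1)<\infty$ and $X^*$ is an optimal process, then for every sequence
$$\LAM(s^f)+W(p_0,p_1)=\E\int_0^1B_{X^*_t}\big(\dot X^*_t,u^f_t(X^*_t)\big)\,dt .$$
Hence $f$ minimizes $\LAM(s^f)$ if and only if, almost surely, $\dot X^*_t=u^f_t(X^*_t)$ for almost all $t$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $E=H(x,q)$, the bracket in \eqref{eq:AM} vanishes at every point. This gives (a).

For (b), we prove a nonsmooth form of the Weierstrass excess formula: every curve $\gamma:[0,1]\to M$ of finite action satisfies
\begin{equation}\label{eq:path}
\int_0^1B_{\gamma_t}\big(\dot\gamma_t,u^f_t(\gamma_t)\big)\,dt=f(\gamma_0)-f^c(\gamma_1)+A(\gamma)\in[0,+\infty].
\end{equation}
The function $\phi(t):=s^f_t(\gamma_t)$ is locally absolutely continuous on $(0,1)$. Take a time $t$ at which $\phi$ and $\gamma$ are differentiable, and let $(-E,q)$ be the supergradient chosen at $(t,\gamma_t)$. Then
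$$\phi(t+\tau)-\phi(t)\le\tau\big(\la q,\dot\gamma_t\ra-E\big)+o(|\tau|)$$
for $\tau$ of both signs. Therefore, even if $(t,\gamma_t)$ is a shock,
$$\phi'(t)=\la q,\dot\gamma_t\ra-E=L(\gamma_t,\dot\gamma_t)-B_{\gamma_t}\big(\dot\gamma_t,u^f_t(\gamma_t)\big).$$
It remains to check that
\begin{equation}\label{eq:ends}
\lim_{t\to0}s^f_t(\gamma_t)=f(\gamma_0),\qquad\lim_{t\to1}s^f_t(\gamma_t)=f^c(\gamma_1).
\end{equation}
By \eqref{eq:sand}, we have $f^c(\gamma_1)-A(\gamma|_{[t,1]})\le\phi(t)\le f(\gamma_0)+A(\gamma|_{[0,t]})$. Using \eqref{eq:sand} with fixed $y$ and $z$, we also get
\begin{align*}
\liminf_{t\to0}\phi(t)&\ge\sup_y\,[f^c(y)-c(\gamma_0,y)]=f(\gamma_0),\\
\limsup_{t\to1}\phi(t)&\le\inf_z\,[f(z)+c(z,\gamma_1)]=f^c(\gamma_1).
\end{align*}
This proves \eqref{eq:ends} and \eqref{eq:path}. The right side of \eqref{eq:path} is a measurable function of $\gamma$, and taking expectations yields (b). Part (c) follows from (a), from (b) with $X=X^*$, and from duality.
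\end{proof}

For $L=\|v\|^2/2$ on $\R^D$ and $f=\Psi-\|\cdot\|^2/2$, we have $f^c=\|\cdot\|^2/2-\overline\Psi$, where $\overline\Psi$ is the convex conjugate. Then $s^f$ is the potential $s^\Psi$ of \cite{KK}, and (a) gives the theorem of that paper.

\section{Necessity and stability of optimal vector fields}

In this section, we show that no other $C^1$ potentials can take the place of the optimal ones. We call a potential $s$ \textit{regular} if
\begin{itemize}
\item it is locally Lipschitz on $[0,1]\times M$ and $C^1$ on $(0,1)\times M$;
\item through every $(t,x)\in(0,1)\times M$ there passes a \textit{trajectory}, that is, a continuous curve $\gamma:[0,1]\to M$ with $\dot\gamma_r=u^s_r(\gamma_r)$ for $0<r<1$.
\end{itemize}
The second condition only asks that the learned ODE can be integrated. It holds, for instance, when $\nabla s$ is bounded. Trajectories are Lipschitz by the first condition.

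A \textit{test sequence} is a sequence of probability densities that is smooth and compactly supported on $[0,1]\times M$. By Theorem~\ref{th:equiv}, optimal potentials satisfy $\LAM\ge-W(p_0,p_1)$. This one-sided bound, on test sequences alone, already forces optimality.

\begin{theorem}\label{th:conv}
Let $s$ be regular and $\delta\ge0$. Suppose that $\LAM(s)\ge-W(p_0,p_1)-\delta$ for all test sequences. Then there are a $c$-convex $f$ and an absolutely continuous $a:[0,1]\to\R$ such that
\begin{equation}\label{eq:stab}
0\le s^f_t(x)-s_t(x)+a(t)\le\delta\qquad\text{on }[0,1]\times M,
\end{equation}
and every trajectory $\gamma$ of $u^s$ satisfies
\begin{equation}\label{eq:stab2}
\int_0^1B_{\gamma_t}\big(u^s_t(\gamma_t),u^f_t(\gamma_t)\big)\,dt\le\delta .
\end{equation}
If $\delta=0$, then $s=s^f+a$, $u^s=u^f$, and $\LAM(s)=\LOT(f)$ for all test sequences. The bound $\delta$ in \eqref{eq:stab} cannot be lowered, even for the quadratic cost on $\R^D$.
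\end{theorem}
\begin{proof}
Put $R_t(x):=\partial_ts_t(x)+H(x,\nabla s_t(x))$. This function is continuous, and it is bounded on $(0,1)\times K$ for each compact $K$.

\textit{Step 1: testing on curves.} Let $\gamma:[0,1]\to M$ be smooth. For small $\eta$ and $x$ in a compact set, let $\rho_\eta(x,\cdot)$ be a smooth probability density, supported in the $\eta$-ball around $x$ and depending smoothly on $x$. Apply the hypothesis to $p_t=\rho_\eta(\gamma_t,\cdot)$ and let $\eta\to0$. We obtain
\begin{equation}\label{eq:curve}
s_1(\gamma_1)-s_0(\gamma_0)\le c(\gamma_0,\gamma_1)+\delta+\int_0^1R_t(\gamma_t)\,dt .
\end{equation}
Steps 2 and 3 use the hypothesis only through \eqref{eq:curve}.

\textit{Step 2: normalization.} The speed of $\gamma$ does not enter \eqref{eq:curve}, so we may let $\gamma$ follow the smallest values of $R$. Take a dense sequence $x_1,x_2,\dots$ in $M$. The functions $m_j(t):=\min_{i\le j}R_t(x_i)$ are bounded and continuous, and they decrease to $m(t):=\inf_xR_t(x)$.

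Fix $z,y$ and $j$, and partition $[0,1]$ finely. Consider a smooth curve from $z$ to $y$ that spends almost all of each subinterval at the point $x_i$, $i\le j$, which is best at the midpoint of that subinterval. Between these stops, let it move within a fixed compact set. Such curves bring $\int R_t(\gamma_t)\,dt$ arbitrarily close to $\int m_j\,dt$. Hence
$$s_1(y)-s_0(z)\le c(z,y)+\delta+\int_0^1m_j\,dt .$$
By monotone convergence, $m$ is integrable and the same bound holds with $m$. Put $a(t):=\int_0^tm$ and $\tilde s:=s-a$. Then
\begin{equation}\label{eq:adm}
\tilde s_1(y)-\tilde s_0(z)\le c(z,y)+\delta\qquad\text{for all }z,y,
\end{equation}
and every test sequence satisfies
\begin{equation}\label{eq:split}
\LAM(s)=\int\tilde s_0\,dp_0-\int\tilde s_1\,dp_1+\int_0^1\!\!\int(R_t-m(t))\,dp_t\,dt,\qquad R-m\ge0 .
\end{equation}

\textit{Step 3: comparison along trajectories.} Define $f:=\sup_y[\tilde s_1(y)-c(\cdot,y)]$. By \eqref{eq:adm}, $f\le\tilde s_0+\delta$. Thus $f$ is $c$-convex, and $f^c\ge\tilde s_1$. Along a trajectory $\gamma$ of $u^s$, for almost all $t$,
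\begin{equation}\label{eq:der}
\frac{d}{dt}\tilde s_t(\gamma_t)=L(\gamma_t,\dot\gamma_t)+R_t(\gamma_t)-m(t)\ge L(\gamma_t,\dot\gamma_t).
\end{equation}
If $\gamma_t=x$, integration over $[0,t]$ and $[t,1]$ gives
\begin{equation}\label{eq:traj}
\tilde s_0(\gamma_0)+c_t(\gamma_0,x)\le\tilde s_t(x)\le\tilde s_1(\gamma_1)-c_{1-t}(x,\gamma_1).
\end{equation}
Combining this with \eqref{eq:sand}, we get
$$\tilde s_t(x)\le f^c(\gamma_1)-c_{1-t}(x,\gamma_1)\le s^f_t(x)\le f(\gamma_0)+c_t(\gamma_0,x)\le\tilde s_t(x)+\delta .$$
This is \eqref{eq:stab} for $0<t<1$. The times $0$ and $1$ follow from \eqref{eq:ends} for constant curves. By \eqref{eq:path}, the integral in \eqref{eq:stab2} is at most $\delta+\tilde s_0(\gamma_0)-\tilde s_1(\gamma_1)+A(\gamma)$, which is at most $\delta$ by \eqref{eq:der}.

If $\delta=0$, then $s^f=\tilde s$ is differentiable in $x$, so $u^f=u^s$. At every time with $a'(t)=m(t)$, it is also differentiable in $(t,x)$, so $R_t\equiv m(t)$ by \eqref{eq:env}. Then \eqref{eq:split} equals $\LOT(f)$.

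\textit{Step 4: sharpness.} Let $L=\|v\|^2/2$ on $\R^D$, let $w$ be a unit vector, and put $s_t(x)=\delta t\sin^2(\omega\la x,w\ra)$. This potential is regular and has $R\ge0$. Hence $\LAM(s)\ge-\delta\ge-W(p_0,p_1)-\delta$. Suppose that \eqref{eq:stab} holds with upper bound $\kappa$ for some $f$ and $a$. Take second differences at the points $0,\pm hw$, where $h=\pi/(2\omega)$. That of $s_t$ equals $2\delta t$. That of $s^f_t$ is at most $h^2/t$, because $s^f_t-\|\cdot\|^2/(2t)$ is concave. So $2\kappa\ge2\delta t-h^2/t$. Letting $t\to1$ gives $\kappa\ge\delta-h^2/2$, which tends to $\delta$ as $\omega\to\infty$.
\end{proof}

\section{Costs for which the equivalence holds without shocks}

For the quadratic Euclidean cost, the potentials $s^f$ are $C^1$ at intermediate times. In this section, we find the costs that share this feature, and we show that for the other costs no class of regular potentials makes AM equivalent to OT. For a class $\cS$ of regular potentials, put
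$$\err(\cS):=\sup_{\text{test sequences}}\ \Big|\inf_{s\in\cS}\LAM(s)+W(p_0,p_1)\Big| .$$

We say that $L$ has \textit{Loeper's property} if the following holds. Take two minimizers on $[0,1]$ that start at the same point $z$ with momenta $q_1,q_2$ and end at $y_1,y_2$. Then every $q$ in the segment $[q_1,q_2]$ is the initial momentum of a minimizer on $[0,1]$ from $z$ to a point $y$ such that
\begin{equation}\label{eq:loeper}
c(z,y)-c(z',y)\le\max_{i=1,2}\big[c(z,y_i)-c(z',y_i)\big]\qquad\text{for all }z'\in M .
\end{equation}

From now on, we assume that minimizers with the same initial point and velocity coincide on their common time interval. This is true in all the examples of Section~1.

\begin{theorem}\label{th:loeper}
The following statements are equivalent.
\begin{itemize}
\item[(i)] For every $c$-convex $f$, the potential $s^f$ is $C^1$ on $(0,1)\times M$.
\item[(ii)] Some class of regular potentials has $\err(\cS)=0$.
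\item[(iii)] There are classes of regular potentials with arbitrarily small $\err(\cS)$.
\item[(iv)] $L$ has Loeper's property.
\end{itemize}
In this case, (ii) holds for $\cS_0:=\{s^f:\ f\text{ is bounded and $c$-convex}\}$.
\end{theorem}
\begin{proof}
A \textit{ray} of $f$ is a curve $\gamma:[0,1]\to M$ with $f(\gamma_0)+A(\gamma)\le f^c(\gamma_1)$. The reverse inequality always holds. So a ray is a minimizer, and both inequalities in \eqref{eq:sand} are equalities for $(z,x,y)=(\gamma_0,\gamma_t,\gamma_1)$. By semicontinuity of $f$ and $f^c$, a $C^1$ limit of rays is a ray. We add two statements to the list.
\begin{itemize}
\item[(v)] For every $c$-convex $f$ and every $(t,x)\in(0,1)\times M$, some ray of $f$ has $\gamma_t=x$.
\item[(vi)] For every finite maximum $f=\max_{i\le N}[b_i-c(\cdot,y_i)]$, every finite $Z\subset M$ and every $(t,x)\in(0,1)\times M$, there are $\xi,\zeta\in M$ such that
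$$f(\xi)+c_t(\xi,x)+c_{1-t}(x,\zeta)\le f(z)+c(z,\zeta)\qquad\text{for all }z\in Z .$$
\end{itemize}
We prove (i)$\Leftrightarrow$(v), then (v)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(vi)$\Rightarrow$(v), and finally (v)$\Rightarrow$(iv)$\Rightarrow$(vi).

\smallskip
\textit{(i)$\Rightarrow$(v).} The field $u^f$ is continuous. Continue the curve $\sigma$ from \eqref{eq:env} by a maximal solution of $\dot\gamma_r=u^f_r(\gamma_r)$, which gives a curve $\gamma$ on $[0,T)$ with $t<T\le1$. By the chain rule, $s^f_r(\gamma_r)=f(\gamma_0)+A(\gamma|_{[0,r]})$ for $t\le r<T$. So $\gamma$ is a minimizer on each $[0,r]$. Its energy is constant, and its speed is therefore bounded. Hence $T=1$ and $\gamma$ extends to $[0,1]$. It is a ray by \eqref{eq:ends}.

\smallskip
\textit{(v)$\Rightarrow$(i).} Take a ray through $(t,x)$, with energy $E$ and with momentum $q$ at time $t$. The two sides of \eqref{eq:sand} touch $s^f$ at $(t,x)$. By (F3), $(-E,q)$ is both a supergradient and a subgradient, so it is the derivative of $s^f$.

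Now let $(t_n,x_n)\to(t,x)$. Rays through these points start at minimizing points of \eqref{eq:HL}, which stay in a compact set. By (F2) and conservation of energy, their speeds are bounded, and every subsequence has a further subsequence converging in $C^1$ to a ray through $(t,x)$. Thus the derivative is continuous.

\smallskip
\textit{(v)$\Rightarrow$(ii)$\Rightarrow$(iii).} If $f$ is bounded, so is $f^c$. The rays of $f$ then have bounded action, and hence bounded momentum and energy. By the previous step and \eqref{eq:ends}, $s^f$ is $C^1$ inside and Lipschitz on $[0,1]\times M$, and the rays are trajectories of $u^f$. So $\cS_0$ consists of regular potentials. Theorem~\ref{th:equiv}(a) and duality give $\err(\cS_0)=0$. The second implication is trivial.

\smallskip
\textit{(iii)$\Rightarrow$(vi).} We may assume that the $y_i$ are distinct and that the closed cells $C_i:=\{f=b_i-c(\cdot,y_i)\}$ are nonempty. Enlarge $Z$ so that it meets every nonempty $C_i\cap C_j$, including the case $i=j$. The cells cover the connected space $M$. Hence the bipartite graph on $Z\sqcup\{1,\dots,N\}$ with edge set $\Gamma:=\{(z,i):z\in Z\cap C_i\}$ is connected.

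Let $\mu,\nu$ be the marginals of the uniform distribution on the pairs $(z,y_i)$ with $(z,i)\in\Gamma$. We have $b_i-f(z)\le c(z,y_i)$, with equality on $\Gamma$. So this plan is optimal:
$$W(\mu,\nu)=\frac1{|\Gamma|}\sum_{(z,i)\in\Gamma}c(z,y_i).$$
Smooth $\mu,\nu$ with the kernel $\rho_{1/n}$ to obtain $p^n_0,p^n_1$, and put $p^n_t=(1-t)p^n_0+tp^n_1$. Then $W(p^n_0,p^n_1)\to W(\mu,\nu)$. In a class with error at most $1/n$, choose $s^n$ whose AM loss on this sequence is at most $-W(p^n_0,p^n_1)+2/n$. It satisfies the hypothesis of Theorem~\ref{th:conv} with $\delta=1/n$. Let $\tilde s^n$ be its normalization from that proof.

By the mean value theorem, the average of $\tilde s^n_0$ against $\rho_{1/n}(z,\cdot)$ equals $\tilde s^n_0(z^n)$ for some $z^n\to z$. Define $y^n_i\to y_i$ from $\tilde s^n_1$ in the same way. Consider the numbers
$$\tilde s^n_0(z^n)-\tilde s^n_1(y^n_i)+c(z^n,y^n_i),\qquad(z,i)\in\Gamma .$$
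Each is at least $-1/n$ by \eqref{eq:adm}, and their mean is at most $o(1)$ by \eqref{eq:split}. So each tends to $0$. Equivalently, the difference between $\tilde s^n_0(z^n)-f(z)$ and $\tilde s^n_1(y^n_i)-b_i$ tends to $0$ on every edge. The graph is connected, so after adding a constant to each $\tilde s^n$ we have
$$\tilde s^n_0(z^n)\to f(z)\quad(z\in Z),\qquad\tilde s^n_1(y^n_i)\to b_i\quad(i\le N).$$

Let $\xi^n,\zeta^n$ be the endpoints of a trajectory of $u^{s^n}$ through $(t,x)$. By \eqref{eq:traj} and two applications of \eqref{eq:adm}, for all $i\le N$ and $z\in Z$,
$$\tilde s^n_1(y^n_i)+\big[c_t(\xi^n,x)-c(\xi^n,y^n_i)\big]+\big[c_{1-t}(x,\zeta^n)-c(z^n,\zeta^n)\big]\le\tilde s^n_0(z^n)+\frac2n .$$
By Lemma~\ref{lem}, the points $\xi^n,\zeta^n$ stay in a compact set. Passing to a limit along a subsequence and maximizing over $i$ gives (vi).

\smallskip
\textit{(vi)$\Rightarrow$(v).} We use the finite intersection property, as in Minty's theorem \cite{Minty}. Fix $f$ and $(t,x)$. For $z,y$ with $f(z)$ and $f^c(y)$ finite, let $K_{z,y}$ be the set of pairs $(\xi,\zeta)$ such that
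$$f^c(y)-c(\xi,y)+c_t(\xi,x)+c_{1-t}(x,\zeta)\le f(z)+c(z,\zeta).$$
It is compact by Lemma~\ref{lem}. Finitely many sets $K_{z_i,y_i}$ have a common point: apply (vi) to $Z=\{z_i\}$ and to the function $\max_i[f^c(y_i)-c(\cdot,y_i)]\le f$. Hence some $(\xi,\zeta)$ belongs to all of them. Taking the supremum over $y$ and the infimum over $z$ gives
$$f(\xi)+c_t(\xi,x)+c_{1-t}(x,\zeta)\le f^c(\zeta).$$
The concatenation of minimizers from $\xi$ to $x$ and from $x$ to $\zeta$ is the required ray.

\smallskip
\textit{(v)$\Rightarrow$(iv).} Let $f(z')$ be the right side of \eqref{eq:loeper}, so that $f(z)=0$. By (F3), $q_1$ and $q_2$ are subgradients of $f$ at $z$, and hence so is $q$. Choose a $C^1$ function $\psi$ such that $\nabla\psi(z)=q$ and $f-\psi$ has a strict local minimum at $z$. By \eqref{eq:sand},
$$\max_i\big[c(z,y_i)-c_{1-t}(x,y_i)\big]\le s^f_t(x)\le f(x)+tL(x,0),$$
so $s^f_t\to f$ locally uniformly as $t\to0$. Thus $s^f_t-\psi$ has local minima $x_t\to z$. A ray through $(t,x_t)$ has momentum $\nabla s^f_t(x_t)=\nabla\psi(x_t)$ at time $t$, and this tends to $q$. By (F1) and (F2), a subsequence of these rays converges to a ray that starts at $z$ with momentum $q$. Its endpoint $y$ satisfies $c(z,y)=f^c(y)\le f(z')+c(z',y)$ for all $z'$. This is \eqref{eq:loeper}.

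\smallskip
\textit{(iv)$\Rightarrow$(vi).} Let $f$ be a finite maximum, with cells $C_i$ as above. It suffices to find a ray through $(t,x)$, since its endpoints satisfy (vi). Let the curve $\sigma$ from \eqref{eq:env} start at $z$ with momentum $q$. Let $P$ be the set of initial momenta of the rays that start at $z$.

Since $f^c(y_i)\ge b_i$, every minimizer from a point of $C_i$ to $y_i$ is a ray. So $P$ is nonempty, and it is closed by (F1) and (F2). A minimizer from $z$ to $y$ is a ray exactly when $c(z,y)-c(z',y)\le f(z')-f(z)$ for all $z'$. So $P$ is convex by \eqref{eq:loeper}.

Suppose that $q\notin P$. Choose $w$ with $\la q,w\ra>\sup_{q'\in P}\la q',w\ra$, and put $z_n=z+w/n$ in a chart. Along a subsequence, all $z_n$ lie in one cell $C_i$, and minimizers from $z_n$ to $y_i$ converge in $C^1$ to a ray from $z$. Their initial momenta $q_n$ thus converge to a point of $P$. We use the minimality of $z$ in \eqref{eq:HL}, and then (F3) at $z$ and at $z_n$:
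\begin{align*}
\tfrac1n\la q,w\ra-o(\tfrac1n)&\le c_t(z,x)-c_t(z_n,x)\le f(z_n)-f(z)\\
&\le c(z,y_i)-c(z_n,y_i)\le\tfrac1n\la q_n,w\ra+o(\tfrac1n).
\end{align*}
This contradicts the choice of $w$. So some ray has the same initial point and velocity as $\sigma$. It extends $\sigma$ and therefore passes through $(t,x)$.
\end{proof}

For $L=\|v\|^2/2$ on a closed manifold of dimension at least two, (iv) is a curvature condition. It implies weak MTW, and it fails if some sectional curvature is negative \cite{Loeper}. Conversely, weak MTW implies (iv) when the injectivity domains are convex \cite{FRV}, as on round spheres and flat tori. The preprint \cite{OAI} removes this convexity assumption. With that result, (ii) and (iii) are equivalent to weak MTW. None of our proofs uses these facts.

We now return to $M=\R^D$ and $L=L(v)$, so that $c(x,y)=L(y-x)$. This is the setting of AM with convex costs in \cite{AM}. Here we can drop all requirements on the value of the loss and look only at its minimizers. We say that a class $\cS$ of regular potentials \textit{leads to OT} if, for every test sequence, the AM loss has a minimizer $s$ in $\cS$ such that an optimal process from $p_0$ to $p_1$ solves $\dot X^*_t=u^s_t(X^*_t)$.

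\begin{theorem}\label{th:euclid}
Let $L\in C^1(\R^D)$ be strictly convex and superlinear.
\begin{itemize}
\item[(a)] If a class of regular potentials leads to OT, then each of its members has the form $s^f+a(t)$ with a $c$-convex $f$.
\item[(b)] Such a class exists if and only if $D=1$ or $L$ is a quadratic polynomial. In all other cases, $\inf_\cS\err(\cS)>0$.
\item[(c)] If $D\ge2$ and $L=\|v\|^r/r$ with $1<r<\infty$, $r\ne2$, then $\err(\cS)=\infty$ for every class of regular potentials.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\cS$ lead to OT. Fix a smooth curve $\gamma$ and put $v=\gamma_1-\gamma_0$. Take an open ball $U$ containing all the points $\gamma_t-tv$, and a smooth density $\beta$ that is positive exactly on $U$. With a standard mollifier $\rho_\eta$, consider the test sequence
$$p_t=(1-\eta)\,\rho_\eta(\cdot-\gamma_t)+\eta\,\beta(\cdot-tv).$$
For small $\eta$, the density $p_t$ is positive exactly on $U+tv$, and $p_1$ is the translate of $p_0$ by $v$. By Jensen's inequality and strict convexity, the only optimal process is $X^*_t=X^*_0+tv$.

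Let $\hat s\in\cS$ be the minimizer provided by the definition. By continuity, $u^{\hat s}_t=v$ on $U+tv$. Hence $\hat s_t(x)=\la q,x\ra+b(t)$ there, with $q=\nabla L(v)$ and a Lipschitz function $b$. Substitution into \eqref{eq:AM} gives $\LAM(\hat s)=H(q)-\la q,v\ra=-L(v)$. Consequently, \textit{every} $s\in\cS$ has $\LAM(s)\ge-c(\gamma_0,\gamma_1)$. As $\eta\to0$, this becomes \eqref{eq:curve} with $\delta=0$. Steps 2 and 3 in the proof of Theorem~\ref{th:conv} now give $s=s^f+a$, $u^s=u^f$, and $\LAM(s)=\LOT(f)$ for all test sequences.

\smallskip
(b) If $\cS$ leads to OT, then (a) and Theorem~\ref{th:equiv}(c) show that the minimum of the AM loss over $\cS$ is always $-W(p_0,p_1)$. So $L$ has Loeper's property by Theorem~\ref{th:loeper}. Conversely, under Loeper's property the class $\cS_0$ leads to OT, by dual attainment and Theorem~\ref{th:equiv}(c). In view of Theorem~\ref{th:loeper}, it remains to find the functions $L$ with this property.

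Minimizers are straight lines. Put $G_h(v):=L(v+h)-L(v)$ and $F_h:=G_h\circ(\nabla L)^{-1}$. With $h=z-z'$, condition \eqref{eq:loeper} reads
\begin{equation}\label{eq:qc}
F_h(q)\ge\min\{F_h(q_1),F_h(q_2)\}\qquad\text{for all }h,q_1,q_2\text{ and }q\in[q_1,q_2].
\end{equation}
If $D=1$, then $F_h$ is monotone. If $L$ is quadratic, then $F_h$ is affine. In both cases \eqref{eq:qc} holds.

Now assume \eqref{eq:qc} and $D\ge2$, and fix $h\ne0$. Convexity of $L$ gives $F_h(q)\ge\la q,h\ra$. If $\la q',h\ra>\la q,h\ra$, then $F_h(q+\lambda(q'-q))\to+\infty$ as $\lambda\to+\infty$, so \eqref{eq:qc} yields $F_h(q')\ge F_h(q)$. By continuity, $F_h$ is a nondecreasing function of $\la q,h\ra$. The same is true of $F_{\lambda h}$ for every $\lambda>0$. Therefore
$$\big(G_h(v')-G_h(v)\big)\big(G_{\lambda h}(v')-G_{\lambda h}(v)\big)\ge0\qquad\text{for all }v,v'.$$
Taking $v'=v+\varepsilon w$ and letting $\varepsilon\to0$, we get $\la\nabla G_h(v),w\ra\la\nabla G_{\lambda h}(v),w\ra\ge0$ for all $w$. This is possible only if the vectors
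$$\nabla G_h(v)=\nabla L(v+h)-\nabla L(v),\qquad\nabla G_{\lambda h}(v)=\nabla L(v+\lambda h)-\nabla L(v)$$
are linearly dependent. Thus the bijection $\nabla L$ of $\R^D$ maps any three collinear points to collinear points. By the fundamental theorem of affine geometry \cite[Theorem 2.6.3]{Berger}, such a bijection is affine when $D\ge2$. So $L$ is a quadratic polynomial.

\smallskip
(c) Replace each $s\in\cS$ by $\lambda^{-r}s_t(\lambda x)$, where $\lambda>0$. The new potentials are regular. The AM loss of a new potential is $\lambda^{-r}$ times that of $s$ on the sequence dilated by $\lambda$, and $W$ scales in the same way. So the new class has error $\lambda^{-r}\err(\cS)$. A finite value of $\err(\cS)$ would contradict (b) as $\lambda\to\infty$.
\end{proof}

\noindent\textit{For every cost considered here, Action Matching over optimal vector fields solves the Optimal Transport problem, whichever sequence it is trained on. Among regular potentials, only the optimal ones have this property. For a non-quadratic cost $L(y-x)$ in dimension two or more, a solver of this kind therefore has to allow discontinuous vector fields.}

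\end{document}
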